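\documentclass[a4paper,12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\prob}{\mathrm{Prob}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}

\title{A short proof of strong consistency of MLE for finite uniform
mixtures with exponentially small scale parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tanaka and Takemura showed that the maximum likelihood estimator of a
finite uniform mixture is strongly consistent when, at sample size $n$,
all scale parameters are kept above $c_n=c_0\exp(-n^d)$, $0<d<1$. We give
a short self-contained proof, by rounding the densities up to a grid and
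applying Markov's inequality. The proof does not need their assumption
that the number of components is minimal. It works whenever $c_n\to0$ and
$\log(1/c_n)=o(n)$, and we show that this rate cannot be improved.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $U(x;s,t)$ be the uniform density on $[s,t)$, and suppose that we fit
the model
$$
 (1-\alpha)\,U(x;0,1)+\alpha\,U(x;a-b,a+b),\qquad 0<\alpha<1,
$$
to observations $x_1,\ldots,x_n\in[0,1)$. A second component centered at
$x_1$ gives a likelihood of at least $(1-\alpha)^{n-1}\alpha/(2b)$, which
is unbounded as $b\downarrow0$. A natural remedy is to require $b\ge c_n$,
where $c_n\to0$ so that the true parameter is eventually admitted. Tanaka
and Takemura (2005, Theorem 3.1) proved that for mixtures of $M$ uniform
densities the choice $c_n=c_0\exp(-n^d)$, $0<d<1$, makes the maximum
likelihood estimator (MLE) strongly consistent, provided that the true
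density is not a mixture of fewer than $M$ uniform densities. The purpose
of this paper is to give a simple proof of their theorem.

The original proof builds on Wald (1949) and Redner (1981). It separates
narrow components from wide ones, refines a covering of the parameter
space several times, and bounds the number of observations in short
intervals in three ranges of length. The only other proof that we know is
the extension of this argument to location-scale families by Tanaka and
Takemura (2006). Tanaka (2009) used that extension to answer a question of
Hathaway (1985). The related theory of penalized normal mixtures also rests
on counting observations in short intervals; see Chen, Tan and Zhang (2008)
and the streamlined account of Chen (2017).

We count functions instead. If the heights of a mixture are rounded up and
its endpoints are rounded outward to a fine grid, its likelihood can only
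increase, while its mass hardly changes. Only $e^{o(n)}$ functions arise
in this way, so one union bound deals with all of them. Narrow components
need no separate probability estimate.

The use of finitely many upper approximations, and of the square root of
the likelihood ratio, is classical in the theory of sieves and of minimum
complexity estimation, and we claim no novelty for either. See Geman and
Hwang (1982), Barron and Cover (1991), van de Geer (1993) and Wong and Shen
(1995), and for normal mixtures Genovese and Wasserman (2000) and Ghosal
and van der Vaart (2001). Tanaka and Takemura (2006, Section 1) noted the
connection with sieves, but regarded the available results as not directly
applicable because their constrained parameter spaces are not compact. Our
observation is that this obstacle disappears if one rounds the density on
a bounded window and returns to the parameters only in a last,
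deterministic step. Moreover one grid for each $n$ is enough, so that no
empirical process theory is required.

Section \ref{sec:preliminaries} contains the definition of consistency and
two elementary formulas. Section \ref{sec:main} states the theorem and
shows that its rate is sharp. Section \ref{sec:discussion} comments on the
method. The proof of the theorem is in Appendix \ref{sec:proof}.

\section{Preliminaries on strong consistency and Hellinger affinity}
\label{sec:preliminaries}

Let $\{f_\theta\mid\theta\in\Theta\}$ be a family of right continuous
densities on $\real$, where $\Theta$ is a subset of a Euclidean space. Let
$x_1,x_2,\ldots$ be independent observations from $f_0\equiv f_{\theta_0}$,
and write $L_n(\theta)\equiv\prod_{i=1}^n f_\theta(x_i)$. In a mixture
model several parameters give the same density, so the object to be
estimated is the set
$$
 T_0\equiv\{\theta\in\Theta\mid f_\theta=f_0\}.
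$$
By right continuity, it makes no difference whether $f_\theta=f_0$ is
required everywhere or almost everywhere. We use the same notion of
consistency as Tanaka and Takemura (2005), who follow Redner (1981).

\begin{definition}
Let $\dist(\theta,T_0)$ be the infimum of the Euclidean distances from
$\theta$ to the points of $T_0$. We call $\hat\theta_n$ strongly consistent
if $\dist(\hat\theta_n,T_0)\to0$ with probability one.
\end{definition}

The Hellinger affinity of an integrable function $g\ge0$ with $f_0$ is
$$
 A(g)\equiv\int\sqrt{g f_0}\,dx .
$$
If $f$ is a probability density, expanding the square gives
\begin{equation}
 \int\bigl(\sqrt f-\sqrt{f_0}\bigr)^2dx=2-2A(f),
 \label{eq:hellinger}
\end{equation}
and in particular $A(f)\le1$. By independence,
$\prod_{i=1}^n\sqrt{g(x_i)/f_0(x_i)}$ has expectation $A(g)^n$, whether or
not $g$ is a density. Hence Markov's inequality gives, for $\delta>0$,
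\begin{equation}
 \prob\left(\prod_{i=1}^n g(x_i)\ge\delta L_n(\theta_0)\right)
 \le\frac{A(g)^n}{\sqrt\delta}.
 \label{eq:markov}
\end{equation}

\section{Main result}
\label{sec:main}

Fix $M\ge1$. From now on $\Theta$ is the set of all
$\theta=(\alpha_m,a_m,b_m)_{m=1}^M\in\real^{3M}$ with $\alpha_m\ge0$,
$\sum_m\alpha_m=1$ and $b_m>0$, and
$$
 f_\theta(x)\equiv\sum_{m=1}^M\frac{\alpha_m}{2b_m}\,
 \ind_{[a_m-b_m,\,a_m+b_m)}(x).
$$
For positive numbers $c_n$ put
$$
 \Theta_n\equiv\{\theta\in\Theta\mid b_m\ge c_n,\ m=1,\ldots,M\}.
$$
By an MLE restricted to $\Theta_n$ we mean any estimator
$\hat\theta_n\in\Theta_n$ such that
\begin{equation}
 L_n(\hat\theta_n)\ge\delta\sup_{\theta\in\Theta_n}L_n(\theta)
 \label{eq:mle}
\end{equation}
for a constant $0<\delta\le1$. Exact maximizers are the case $\delta=1$.
We allow $\delta<1$, in the manner of Wald (1949), because with half-open
intervals the supremum, though finite, need not be attained.

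\begin{thm}
\label{thm:main}
Suppose that $c_n\to0$ and $\log(1/c_n)=o(n)$. Then for every
$\theta_0\in\Theta$, every MLE restricted to $\Theta_n$ is strongly
consistent. In particular this holds for $c_n=c_0\exp(-n^d)$ with $c_0>0$
and $0<d<1$.
\end{thm}

We prove this in Appendix \ref{sec:proof}.

Theorem \ref{thm:main} contains Theorem 3.1 of Tanaka and Takemura (2005).
It omits their assumption that $f_0$ has no representation with fewer than
$M$ components, which they suggested in their Section 4 might be hard to
weaken. When that assumption fails, $T_0$ contains points with a zero
weight, at which the corresponding location and scale are arbitrary. The
theorem then places no restriction on the location and scale of a fitted
component whose weight tends to zero.

Proposition 3.1 of the same paper asserts inconsistency when
$e^nc_n\to0$. Its proof places a narrow component on one observation, and
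the mean log likelihood there diverges when $n^{-1}\log(1/c_n)\to\infty$.
With a suitable choice of the true model, the same device shows that
$o(n)$ is the exact condition for consistency at every $\theta_0$.

\begin{prop}
\label{prop:sharp}
Suppose that $M\ge2$, $c_n\to0$ and $\limsup_n n^{-1}\log(1/c_n)>0$. Then
there is a true density, not representable with fewer than $M$ components,
for which no MLE restricted to $\Theta_n$ is strongly consistent.
\end{prop}

\begin{proof}
Choose $q>1$ such that $c_n\le q^{-n}$ for infinitely many $n$, and choose
$\ell$ and $p$ with $1<1/\ell<p<q$. Let $f_0$ equal $1/\ell$ on the
intervals $[(m-1)/M,\,(m-1+\ell)/M)$, $m=1,\ldots,M$, and zero elsewhere.
These intervals are separated by gaps. In any representation of $f_0$, each
component of positive weight therefore lies within one of them, and each of
them needs a component. So $M$ components are necessary, and $T_0$ consists
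of the $M!$ relabelings of one parameter. For some $\epsilon>0$, every
$\theta$ with $\dist(\theta,T_0)<\epsilon$ still has disjoint intervals and
heights at most $p$, and hence $L_n(\theta)\le p^n$.

Now give weight $1-1/n$ to $U(x;0,1)$, weight $1/n$ to
$U(x;x_1-c_n,x_1+c_n)$, and weight zero to $M-2$ further copies of
$U(x;0,1)$. This parameter lies in $\Theta_n$ once $c_n\le1/2$. Thus with
probability one, for all large $n$,
$$
 L_n(\hat\theta_n)\ge\frac{\delta\,(1-1/n)^{n-1}}{2nc_n}
 \ge\frac{\delta}{2e\,nc_n}.
$$
The right hand side exceeds $p^n$ for infinitely many $n$, and for these
$n$ we have $\dist(\hat\theta_n,T_0)\ge\epsilon$.
\end{proof}

\section{Some discussions}
\label{sec:discussion}

The proof explains why such a small lower bound is permitted. By
(\ref{eq:markov}), a function whose affinity stays below a constant less
than one has an exponentially small chance of competing with $f_0$. After
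rounding, the number of competitors is at most a power of $1/c_n$. The
first effect outweighs the second as long as $\log(1/c_n)=o(n)$.

The only probabilistic tools are (\ref{eq:markov}) and the Borel--Cantelli
lemma, each used once. We need no law of large numbers, Kullback--Leibler
inequality or binomial tail bound, and we do not appeal to the theorems of
Wald and Redner. One could also obtain convergence of the densities from a
bracketing entropy bound and the general inequality of Wong and Shen
(1995). That route would still require versions of Lemmas \ref{lem:round}
and \ref{lem:parameter}, and it would replace the union bound in Lemma
\ref{lem:affinity} by a theorem proved by chaining.

The argument gives a rate as well. Combining (\ref{eq:hellinger}) with
(\ref{eq:lower}) below and the inequality $1-r_n\le-\log r_n$, we find for
$c_n=c_0\exp(-n^d)$ that, with probability one,
$$
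 \int\Bigl(\sqrt{f_{\hat\theta_n}}-\sqrt{f_0}\Bigr)^2dx=O(n^{d-1}).
$$
Finally, the rounded functions are built from closed intervals, so the
proof applies unchanged if the likelihood is computed with closed or open
intervals.

\appendix
\section{Appendix: Proof of the strong consistency}
\label{sec:proof}

We first round the densities, then show that the affinity of the MLE tends
to one, and finally pass from densities to parameters.

\begin{lem}
\label{lem:round}
For each positive integer $N$ there is a family $\G_N$ of at most
$(2N^3+1)^{3M}$ nonnegative integrable functions with the following
property. If $\theta\in\Theta$ has $b_m\ge1/N$ for all $m$, then some
$g\in\G_N$ satisfies
$$
 g\ge f_\theta\ \text{ on }[-N,N],
 \qquad \int_{-N}^N(g-f_\theta)\,dx\le\frac{4M}{N}.
$$
\end{lem}

\begin{proof}
Take as a grid the $2N^3+1$ multiples of $N^{-2}$ in $[-N,N]$. Let $\G_N$
consist of all sums of $M$ functions $h\ind_{[s,t]}$ with $h\ge0$ and $s\le
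t$ on the grid.

On $[-N,N]$, each of the $M$ terms of $f_\theta$ has the form $u\ind_I$,
where $0\le u\le N$ and $I\subset[-N,N]$ is an interval. If $I$ is empty,
take $h=0$. Otherwise round $u$ up to the nearest grid point $h$, and round
the endpoints of $I$ outward to the nearest grid points $s$ and $t$. Then
$h\ind_{[s,t]}\ge u\ind_I$, and the integral of the difference is
$$
 (h-u)|I|+h\,(t-s-|I|)\le N^{-2}\cdot2N+N\cdot2N^{-2}=\frac4N .
$$
Summing over the $M$ terms gives $g$.
\end{proof}

\begin{lem}
\label{lem:affinity}
Under the assumptions of Theorem \ref{thm:main},
$A(f_{\hat\theta_n})\to1$ with probability one.
\end{lem}

\begin{proof}
Put $N=N_n\equiv\lceil1/c_n\rceil$ and $r_n\equiv(n^2|\G_N|)^{-1/n}$. Then
$N\to\infty$, and $r_n\to1$ because $\log N=o(n)$. By (\ref{eq:markov}),
the probability that some $g\in\G_N$ satisfies both
\begin{equation}
 A(g)\le r_n\qquad\text{and}\qquad
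 \prod_{i=1}^n g(x_i)\ge\delta L_n(\theta_0)
 \label{eq:bad}
\end{equation}
is at most $|\G_N|\,r_n^n/\sqrt\delta=1/(n^2\sqrt\delta)$. By the
Borel--Cantelli lemma, with probability one there is no such $g$ once $n$
is large.

For large $n$ we also have $\theta_0\in\Theta_n$, and $[-N,N]$ contains
the support of $f_0$, hence almost surely all the observations. Write
$f=f_{\hat\theta_n}$ and let $g\in\G_N$ be given by Lemma \ref{lem:round}
for $\hat\theta_n$. By (\ref{eq:mle}),
$$
 \prod_{i=1}^n g(x_i)\ge L_n(\hat\theta_n)\ge\delta L_n(\theta_0).
$$
Since (\ref{eq:bad}) fails, $A(g)>r_n$. On $[-N,N]$ we have
$\sqrt f\ge\sqrt g-\sqrt{g-f}$, so the Cauchy--Schwarz inequality gives
\begin{equation}
 1\ge A(f)\ge A(g)-\int_{-N}^N\sqrt{(g-f)f_0}\,dx
 \ge r_n-\sqrt{4M/N}.
 \label{eq:lower}
\end{equation}
The right hand side tends to one.
\end{proof}

The last lemma is deterministic. Letting the parameters converge in the
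extended real line is a familiar device; compare Kiefer and Wolfowitz
(1956) and Lemma 7 in the full version of Tanaka and Takemura (2006).

\begin{lem}
\label{lem:parameter}
If $\theta_n\in\Theta$ and $A(f_{\theta_n})\to1$, then
$\dist(\theta_n,T_0)\to0$.
\end{lem}

\begin{proof}
It is enough to show that every subsequence has a further subsequence along
which the distance tends to zero. We may therefore assume that all
coordinates of $\theta_n$ converge in $[-\infty,\infty]$, with limits
$\alpha_m^*,a_m^*,b_m^*$. Let $R$ be the set of $m$ for which $a_m^*$ is
finite and $0<b_m^*<\infty$.

If $m\notin R$, the $m$-th term of $f_{\theta_n}$ tends to zero almost
everywhere. Indeed, its height tends to zero if $b_m^*=\infty$, and
otherwise its interval escapes to infinity or shrinks to a point. If
$m\in R$, the $m$-th term converges except possibly at $a_m^*\pm b_m^*$.
Thus
$$
 f_{\theta_n}\to f^*\equiv\sum_{m\in R}\frac{\alpha_m^*}{2b_m^*}\,
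 \ind_{[a_m^*-b_m^*,\,a_m^*+b_m^*)}\qquad\text{almost everywhere.}
$$
By Fatou's lemma and (\ref{eq:hellinger}),
$\int(\sqrt{f^*}-\sqrt{f_0})^2dx=0$, so $f^*=f_0$ almost everywhere.
Integrating gives $\sum_{m\in R}\alpha_m^*=1$, and hence $\alpha_m^*=0$ for
$m\notin R$.

Let $\theta_n'\in\Theta$ have the weights $\alpha_1^*,\ldots,\alpha_M^*$,
the location and scale $(a_m^*,b_m^*)$ for $m\in R$, and the same location
and scale as $\theta_n$ for $m\notin R$. Its density is $f^*$, so
$\theta_n'\in T_0$. By construction $\theta_n-\theta_n'\to0$.
\end{proof}

Lemmas \ref{lem:affinity} and \ref{lem:parameter} together prove Theorem
\ref{thm:main}.

\end{document}
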